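\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{The limit density of travelling salesman trajectories.\\ A short proof.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many imaging devices collect their data along a curve, and the share of time that this curve spends in each region has to be controlled. One way to build such a curve is to draw independent points from a density $p$ on $[0,1]^d$ and to visit them along a shortest path. Chauffert, Ciuciu, Kahn and Weiss proved that the occupation measure of this path converges almost surely to the density proportional to $p^{(d-1)/d}$. Their proof combines the Beardwood--Halton--Hammersley theorem with the theory of the boundary travelling salesman functional. We show that the latter can be replaced by a pigeonhole argument: cut the path into short arcs, sort the arcs by the positions of their two ends, and run through them alternately forwards and backwards. The resulting proof takes about a page. It covers every density, every dimension $d\geqslant 2$, and also paths that are only asymptotically shortest.
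\end{abstract}

\section{Introduction}

In magnetic resonance imaging, Fourier coefficients are measured along continuous trajectories, while compressed sensing recommends spreading the measurements according to a prescribed non-uniform density. To reconcile these two requirements, Chauffert, Ciuciu, Kahn and Weiss~\cite{CCKW13,CCKW14} studied the solution of the Travelling Salesman Problem (TSP) through $N$ independent points of density $p$. Their main theorem says that, as $N\to\infty$, the length of this curve is distributed in space proportionally to $p^{(d-1)/d}$.

The \emph{total} length of the curve has been understood since the work of Beardwood, Halton and Hammersley~\cite{BHH}, hereafter BHH. Their theorem does not say where this length lies. To locate it, one has to compare the part of the global path inside a region with the shortest path through the points of that region. The obstacle is that the former consists of many separate pieces.

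The usual remedy is to reconnect the pieces along the boundary of the region. This is the principle behind Karp's estimate for planar rectangles~\cite{Karp}, the boundary functional of Redmond and Yukich~\cite{RY,Yukich} and Arora's patching lemma~\cite{Arora}, and it is still the one used in recent work on fluctuations~\cite{Su}. In general dimension, it calls for a worst-case bound on tours in dimension $d-1$, a correction of parities and an Euler circuit. The proof in~\cite{CCKW13,CCKW14}, which is the only earlier one known to us, imports this material in the form of four facts. The boundary TSP is superadditive; it lies below the TSP, both globally and locally; it is within $O(N^{(d-2)/(d-1)})$ of the TSP; and the TSP is additive over a grid up to the same error. Together with BHH, these give the limit mass of each cube of a grid, and a coupling then gives convergence in the Prokhorov metric.

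Our purpose is to do without all four facts. We prove a single deterministic inequality, Proposition~\ref{prop:zigzag}, in which the path is cut at regular times instead of at a boundary. Its proof uses only counting and the triangle inequality. The theorem then follows in a few lines from BHH and the portmanteau theorem.

Section~\ref{sec:TSP} explains the idea and states the result, and Section~\ref{sec:discussion} compares the method with earlier ones. The whole proof is in Appendix~1. Appendix~2 is there for completeness only: it shows that BHH can be proved with the same inequality, so that no boundary estimate is concealed in that citation. A reader who accepts BHH, as~\cite{CCKW14} does, can skip it.

\section*{Notation}

Table~\ref{tab:not} collects the symbols used below. Cubes are parallel to the axes, and ``open'' means relatively open in $\cH$.

\begin{table}[h]
\centering
\caption{Notation.\label{tab:not}}
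\medskip
\begin{tabular}{cl}
Symbol & Meaning\\ \hline
$\cH$ & the cube $[0,1]^d$, with $d\geqslant 2$\\
$\alpha$ & the exponent $(d-1)/d$\\
$p$, $p(B)$ & a probability density on $\cH$, and its integral over $B$\\
$T(F)$ & the length of a shortest Hamiltonian path through a finite set $F$\\
 & (zero if $F$ has at most one point)\\
$L(\gamma)$ & the length of a curve $\gamma$\\
$\lambda$ & Lebesgue measure on $[0,1]$\\ \hline
\end{tabular}
\end{table}

\section{Travelling salesman-based sampling}
\label{sec:TSP}

\subsection{Introduction}

We start with an informal account. As observed in~\cite{CCKW14}, a small region contains about $Np$ points per unit volume, at spacing about $(Np)^{-1/d}$, which suggests a length of order $(Np)^{\alpha}$ per unit volume. BHH makes this exact for a path that serves the region alone. It then suffices to show that the global path cannot serve any region at a substantially lower price: since the total length is known, no region can receive a substantial excess either.

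Suppose therefore that a great many arcs cover the points of a region, and that we want to join them into one curve. If two arcs have nearly the same starting point and nearly the same end point, we can go out along the first and come back along the second at almost no extra cost. At any fixed precision, there are only finitely many possible positions for the pair of ends. Hence all the arcs can be chained in this way, apart from a bounded number of long jumps.

\subsection{Definitions}

By a \emph{curve} we mean a polygonal map $\gamma:[0,1]\to\cH$ of positive length, run at constant speed. It may cross or retrace itself. By the triangle inequality, $T(F)\leqslant L(\gamma)$ whenever $\gamma$ passes through every point of $F$.

\begin{definition}
The \emph{occupation measure} of a curve $\gamma$ is the probability measure $P_\gamma$ given on Borel sets $B\subseteq\cH$ by $P_\gamma(B)=\lambda(\gamma^{-1}(B))$.
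\end{definition}

Let $x_1,x_2,\dots$ be independent points with density $p$, and put $X_N=\{x_1,\dots,x_N\}$. These points are almost surely distinct, so $T(X_N)>0$ for $N\geqslant 2$. Since $0<\int_\cH p^\alpha\leqslant 1$, we may define the density
\[
\tilde p=\frac{p^{\alpha}}{\int_\cH p^{\alpha}}.
\]

\subsection{Main result}

The following is the theorem of~\cite[Section~4.3]{CCKW14}. Its last sentence is a small addition.

\begin{theorem}
\label{thm:main}
Let $p$ be any probability density on $\cH$, and let $\gamma_N$ be a shortest Hamiltonian path through $X_N$. Then, almost surely,
\[
P_{\gamma_N}\longrightarrow \tilde p\qquad\text{weakly as }N\to\infty.
\]
On the same event of probability one, the convergence holds for every sequence of curves $\gamma_N$ passing through $X_N$ such that $L(\gamma_N)/T(X_N)\to1$.
\end{theorem}

See Appendix~1 for the proof.

\begin{remark}
The density may be unbounded or discontinuous, and it may vanish on part of the cube. Ties between shortest paths may be broken in any way.
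\end{remark}

\begin{remark}
Closing a path adds at most $\sqrt d$ to its length, so the theorem also covers shortest closed tours. It likewise covers any approximate solver whose relative error tends to zero. This gives a precise form to a comment on solvers made in~\cite[Section~4.3]{CCKW14}.
\end{remark}

\section{Discussion and perspectives}
\label{sec:discussion}

The passage from the total length of the TSP to its distribution in space turns out to need only compactness and the freedom to reverse an arc. We close with three questions.

\medskip
\textbf{What is inherited from earlier work?}
Applying BHH to the points that fall in a subregion, and playing local lower bounds against the total length, are both ideas from~\cite{CCKW13,CCKW14}. Proposition~\ref{prop:zigzag} belongs to the family of patching estimates~\cite{BHH,Karp,RY,Arora}. Reversing arcs is a standard move in TSP heuristics, and grouping trips by their zones of origin and destination is a familiar device in vehicle routing. What we have not met elsewhere is the use of these two devices, on arcs cut at regular times, as a substitute for patching along a boundary.

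\medskip
\textbf{Why is the proof shorter?}
Weak convergence tolerates a margin between the compact set whose points are counted and the open set in which length is measured. With this margin the path can be cut into arcs of a fixed length, so that their number is at most proportional to the total length. It is then enough to make a typical junction short, with no rate. Neither the shape nor the dimension of a boundary plays any role, and no auxiliary functional is needed.

\medskip
\textbf{What is given up?}
For cubes, the boundary method gives the explicit error $O(N^{(d-2)/(d-1)})$, whereas Proposition~\ref{prop:zigzag} as stated gives only $o(N^{(d-1)/d})$. This is all that Theorem~\ref{thm:main} requires, but the boundary method remains better suited to rates of convergence and to fluctuations.

\section*{Appendix 1 - proof of Theorem~\ref{thm:main}}

The key step is the following inequality, which involves neither randomness nor optimality of the curve.

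\begin{proposition}
\label{prop:zigzag}
Let $K\subseteq U\subseteq\cH$ with $K$ compact and $U$ open, and let $\varepsilon>0$. There is a constant $C=C(K,U,\varepsilon)$ such that, for every finite set $F$ and every curve $\gamma$ passing through all the points of $F$,
\begin{equation}
\label{eq:zigzag}
T(F\cap K)\leqslant \bigl(P_\gamma(U)+\varepsilon\bigr)L(\gamma)+C.
\end{equation}
\end{proposition}

We shall combine it with the classical law of large numbers for the total length (see also~\cite[Chapter~2]{Steele97}, or Appendix~2).

\begin{theorem}[Beardwood, Halton and Hammersley~\cite{BHH}]
\label{thm:BHH}
There is a constant $\beta\in(0,\infty)$, depending only on $d$, such that for every probability density $p$ on $\cH$, almost surely,
\[
\frac{T(X_N)}{N^{\alpha}}\longrightarrow\beta\int_\cH p^\alpha .
\]
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:zigzag}]
Choose $\delta>0$ such that $U$ contains every point of $\cH$ at distance at most $\delta$ from $K$. Partition $\cH$ into finitely many cells, say $M$, of diameter at most $\varepsilon\delta$. Neither choice depends on $F$ or $\gamma$. Write $L=L(\gamma)$.

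Cut $\gamma$ into $\lceil L/\delta\rceil$ consecutive arcs of length at most $\delta$, and keep those that meet $K$. (If there is none, $F\cap K$ is empty and we are done.) The kept arcs cover $F\cap K$. They lie in $U$ and their time intervals do not overlap, so their total length is at most $P_\gamma(U)L$.

Define the \emph{type} of an arc as the ordered pair
\[
(\text{cell of its starting point},\ \text{cell of its end point}).
\]
List the kept arcs so that those of the same type are consecutive. Run through the first one forwards, the second backwards, the third forwards, and so on, jumping from each arc to the next along a straight segment.

There are at most $\lceil L/\delta\rceil-1\leqslant L/\delta$ jumps, and each of them joins either two end points or two starting points. A jump between arcs of the same type therefore joins two points of one cell, and has length at most $\varepsilon\delta$. The type changes fewer than $M^2$ times, and the corresponding jumps have length at most $\sqrt d$. We have thus visited all of $F\cap K$ along a curve of length at most
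\[
P_\gamma(U)L+\frac L\delta\,\varepsilon\delta+M^2\sqrt d .
\]
This is~\eqref{eq:zigzag}, with $C=M^2\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cK$ be the countable family of finite unions of closed dyadic subcubes of $\cH$. It contains $\cH$. If $K\in\cK$ and $p(K)>0$, the successive points $x_i$ that fall in $K$ are independent with density $p\one_K/p(K)$, and $|X_N\cap K|/N\to p(K)$ almost surely. Theorem~\ref{thm:BHH}, applied to these points, gives
\begin{equation}
\label{eq:local}
\frac{T(X_N\cap K)}{N^\alpha}\longrightarrow p(K)^\alpha\,\beta\int_K\Bigl(\frac{p}{p(K)}\Bigr)^{\alpha}=\beta\int_K p^\alpha\qquad\text{a.s.}
\end{equation}
If $p(K)=0$, then almost surely no point falls in $K$, and the limit is again $\beta\int_Kp^\alpha$.

Fix an outcome for which these limits hold for all $K\in\cK$, and let $\gamma_N$ be curves through $X_N$ with $L(\gamma_N)/T(X_N)\to1$. The case $K=\cH$ shows that $L(\gamma_N)\sim N^\alpha\beta\int_\cH p^\alpha\to\infty$. Let $U$ be open, let $K\in\cK$ be contained in $U$, and let $\varepsilon>0$. By~\eqref{eq:zigzag} and~\eqref{eq:local},
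\[
\liminf_{N\to\infty}P_{\gamma_N}(U)\geqslant\lim_{N\to\infty}\frac{T(X_N\cap K)-C}{L(\gamma_N)}-\varepsilon=\tilde p(K)-\varepsilon .
\]
Now $\varepsilon$ is arbitrary and $U$ is an increasing union of members of $\cK$. Hence $\liminf_N P_{\gamma_N}(U)\geqslant\tilde p(U)$ for every open $U$. By the portmanteau theorem~\cite[Theorem~2.1]{Billingsley}, this property is equivalent to the weak convergence of the probability measures $P_{\gamma_N}$ to $\tilde p$.
\end{proof}

\section*{Appendix 2 - proof of Theorem~\ref{thm:BHH}}

This appendix reproves the classical result quoted above. The scheme is the standard one~\cite{BHH,Steele97,Yukich}, with the variance argument of Steele~\cite{Steele81}. The only change is in Step~3, where Proposition~\ref{prop:zigzag} replaces the boundary estimate. We need three well-known bounds.

\begin{lemma}
\label{lem:basic}
Put $c=1+3\sqrt d$. For finite sets $F,G\subseteq\cH$ and $x\in\cH$:
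\begin{enumerate}[(i)]
\item $T(F)\leqslant T(F\cup G)\leqslant T(F)+T(G)+\sqrt d$;
\item $T(F\cup\{x\})\leqslant T(F)+2\dist(x,F)$ if $F\neq\emptyset$;
\item $|T(F)-T(G)|\leqslant c\,|F\triangle G|^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), skip points or concatenate two paths. For (ii), make a round trip to $x$ from the nearest point of $F$. For (iii), let $D=F\triangle G$ have $n\geqslant1$ points, and divide $\cH$ into $h^d$ equal cubes, where $h=\lfloor n^{1/d}\rfloor\geqslant n^{1/d}/2$. Visit the centres of these cubes in serpentine order, with steps of length $1/h$, and make a round trip to each point of $D$ from the nearest centre. This gives $T(D)\leqslant h^{d-1}+n\sqrt d/h\leqslant(1+2\sqrt d)n^\alpha$. By (i), $T(G)\leqslant T(F\cup D)\leqslant T(F)+cn^\alpha$, and $F$ and $G$ can be exchanged.
\end{proof}

We also use the Efron--Stein inequality in the following form~\cite[Theorem~3.1]{BLM}. If $Z,Z_1,\dots,Z_N$ are square-integrable functions of independent variables $x_1,\dots,x_N$, and $Z_i$ does not depend on $x_i$, then $\Var Z\leqslant\sum_i\Exp(Z-Z_i)^2$.

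\begin{proof}[Proof of Theorem~\ref{thm:BHH}]
\emph{Step 1: uniform density, convergence of the mean.}
Let $p=1$ and $a_N=\Exp\,T(X_N)$, with $a_0=0$. By Lemma~\ref{lem:basic}, this sequence is nondecreasing and $|a_m-a_n|\leqslant c|m-n|^\alpha$. Draw $h^dn$ points and divide $\cH$ into $h^d$ equal cubes. The number $\nu$ of points in a given cube has mean $n$ and variance at most $n$. By scaling and Jensen's inequality, the shortest path through these points has expected length $\Exp\,a_\nu/h\leqslant(a_n+cn^{\alpha/2})/h$. Linking these paths through the centres of the cubes, in serpentine order, costs at most $(1+\sqrt d)/h\leqslant c/h$ per cube. Thus $a_{h^dn}\leqslant h^{d-1}(a_n+cn^{\alpha/2}+c)$. Taking $h=\lceil(N/n)^{1/d}\rceil$ with $n$ fixed, we get
\[
\limsup_{N\to\infty}\frac{a_N}{N^\alpha}\leqslant\frac{a_n+cn^{\alpha/2}+c}{n^\alpha}.
\]
Taking the lower limit in $n$ shows that $a_N/N^\alpha$ has a finite limit $\beta$.

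To see that $\beta>0$, let $r=\frac12(2N)^{-1/d}$. A ball of radius $r$ has volume at most $1/(2N)$, so each point of $X_N$ has, with probability at least $1/2$, no other point within distance $r$. On any Hamiltonian path, such a point is either last or followed by an edge of length at least $r$. Hence $a_N\geqslant r(N/2-1)$, which is of order $N^\alpha$.

\smallskip
\emph{Step 2: uniform density, almost sure convergence.}
Let $N\geqslant 2$ and $\rho=\dist(x_N,X_{N-1})\leqslant\sqrt d$. For $0<t\leqslant1$, every point of $\cH$ lies in a subcube of side $t$, so
\[
\Prob(\rho>t\sqrt d)\leqslant(1-t^d)^{N-1}\leqslant e^{-(N-1)t^d}.
\]
Integrating gives $\Exp\rho^2=O(N^{-2/d})$. The Efron--Stein inequality, with $Z_i$ the optimal length when $x_i$ is omitted, and Lemma~\ref{lem:basic}(i)--(ii) yield $\Var T(X_N)\leqslant4N\,\Exp\rho^2$. Therefore $\Var(T(X_N)/N^\alpha)=O(1/N)$. By Chebyshev's inequality and the Borel--Cantelli lemma, $T(X_N)/N^\alpha\to\beta$ almost surely along the squares $N=j^2$. The whole sequence follows, because $T(X_N)$ is nondecreasing and $(j+1)^2/j^2\to1$.

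\smallskip
\emph{Step 3: separated cubes.}
Let $p=\sum_{i=1}^{\ell}v_i\one_{K_i}$, where $v_i>0$ and the $K_i\subseteq\cH$ are pairwise disjoint closed cubes of sides $s_i>0$. By Step~2, scaling and the law of large numbers, almost surely,
\[
\frac1{N^\alpha}\sum_{i=1}^\ell T(X_N\cap K_i)\longrightarrow\sum_{i=1}^\ell\beta s_i\,(v_is_i^d)^\alpha=\beta\int_\cH p^\alpha .
\]
Choose pairwise disjoint open sets $U_i\supseteq K_i$, and let $\gamma$ be a shortest path through $X_N$, so that $\sum_iP_\gamma(U_i)\leqslant1$. For every $\varepsilon>0$, Lemma~\ref{lem:basic}(i) and Proposition~\ref{prop:zigzag} give
\[
T(X_N)-\ell\sqrt d\leqslant\sum_{i=1}^\ell T(X_N\cap K_i)\leqslant(1+\ell\varepsilon)\,T(X_N)+\sum_{i=1}^\ell C(K_i,U_i,\varepsilon).
\]
Dividing by $N^\alpha$, and letting $N\to\infty$ and then $\varepsilon\to0$, proves the theorem for this $p$.

\smallskip
\emph{Step 4: arbitrary density.}
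Given $p$ and $\eta>0$, there is a density $q$ as in Step~3 with $\int_\cH|p-q|\leqslant\eta$: average $p$ over a fine grid, shrink the cubes slightly, and renormalize. By maximal coupling, we may draw independent, identically distributed pairs $(x_i,y_i)$ with marginal densities $p$ and $q$ and with $\Prob(x_i\neq y_i)\leqslant\eta/2$. Put $Y_N=\{y_1,\dots,y_N\}$. Lemma~\ref{lem:basic}(iii) and the law of large numbers give
\[
\limsup_{N\to\infty}\frac{|T(X_N)-T(Y_N)|}{N^\alpha}\leqslant c\,\eta^\alpha\qquad\text{a.s.}
\]
Moreover, $|\int_\cH p^\alpha-\int_\cH q^\alpha|\leqslant\int_\cH|p-q|^\alpha\leqslant\eta^\alpha$ by Jensen's inequality. Step~3, applied to $q$, now yields
\[
\limsup_{N\to\infty}\Bigl|\frac{T(X_N)}{N^\alpha}-\beta\int_\cH p^\alpha\Bigr|\leqslant(c+\beta)\,\eta^\alpha\qquad\text{a.s.},
\]
and it remains to let $\eta\to0$ along a sequence.
\end{proof}

\begin{thebibliography}{99}

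\bibitem{Arora}
S.~Arora.
\newblock Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems.
\newblock {\em J. ACM}, 45(5):753--782, 1998.

\bibitem{BHH}
J.~Beardwood, J.~H. Halton, and J.~M. Hammersley.
\newblock The shortest path through many points.
\newblock {\em Proc. Cambridge Philos. Soc.}, 55:299--327, 1959.

\bibitem{Billingsley}
P.~Billingsley.
\newblock {\em Convergence of Probability Measures}.
\newblock Wiley, second edition, 1999.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem{CCKW13}
N.~Chauffert, P.~Ciuciu, J.~Kahn, and P.~Weiss.
\newblock Travelling salesman-based variable density sampling.
\newblock In {\em Proc. of the 10th SampTA conference}, pages 509--512, 2013. arXiv:1307.6837.

\bibitem{CCKW14}
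N.~Chauffert, P.~Ciuciu, J.~Kahn, and P.~Weiss.
\newblock Variable density sampling with continuous trajectories.
\newblock {\em SIAM J. Imaging Sci.}, 7(4):1962--1992, 2014. arXiv:1311.6039.

\bibitem{Karp}
R.~M. Karp.
\newblock Probabilistic analysis of partitioning algorithms for the traveling-salesman problem in the plane.
\newblock {\em Math. Oper. Res.}, 2(3):209--224, 1977.

\bibitem{RY}
C.~Redmond and J.~E. Yukich.
\newblock Limit theorems and rates of convergence for Euclidean functionals.
\newblock {\em Ann. Appl. Probab.}, 4(4):1057--1073, 1994.

\bibitem{Steele81}
J.~M. Steele.
\newblock Complete convergence of short paths and Karp's algorithm for the TSP.
\newblock {\em Math. Oper. Res.}, 6(3):374--378, 1981.

\bibitem{Steele97}
J.~M. Steele.
\newblock {\em Probability Theory and Combinatorial Optimization}.
\newblock SIAM, 1997.

\bibitem{Su}
Z.-Y. Su.
\newblock A boundary comparison method for Gaussian fluctuations in planar Euclidean optimization.
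\newblock Preprint, arXiv:2611.31241, 2026.

\bibitem{Yukich}
J.~E. Yukich.
\newblock {\em Probability Theory of Classical Euclidean Optimization Problems}.
\newblock Lecture Notes in Mathematics 1675, Springer, 1998.

\end{thebibliography}

\end{document}
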